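\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\one}{\mathbf{1}}

\title{AlphaGrad: Sharp Stationarity Rates and the Optimal\\ Trade-off Between Gradient Descent and Sign Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the non-convex convergence rate of AlphaGrad, which moves along $\tanh(\alpha\tilde g)$ for the normalized gradient $\tilde g\in\mathbb R^n$. The existing guarantee bounds a surrogate for the gradient norm, and its iteration count carries a factor $n$. We prove three results. (1) The gradient norm itself converges with $n$ replaced by $\min\{n,1+\alpha/4\}$, and we give the tight iteration complexity over all deterministic learning-rate rules. (2) Let $K_2$ and $K_\infty$ be the factors by which an optimizer's worst-case iteration count exceeds that of steepest descent under $\ell_2$- and $\ell_\infty$-smoothness. Then $K_2K_\infty\ge n/16$ for every stateless optimizer, and also for heavy ball, Adam, Lion and Muon. AlphaGrad with exact normalization attains this bound asymptotically, including the constant: $K_2\sim\alpha/4$ and $K_\infty\sim n/(4\alpha)$ for $1\ll\alpha\ll n$. Among these optimizers it is asymptotically minimax over the $\ell_p$ geometries, $2\le p\le\infty$, if and only if $\alpha\sim\sqrt n$. (3) We find the tight sample complexity of mini-batch AlphaGrad under heavy-tailed noise. The sharp constants refer to smoothness defined by the descent inequality. For Lipschitz gradients, each factor is determined within a factor of two.
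\end{abstract}

\tableofcontents

\section{Introduction}

The best direction for a first-order step depends on the norm in which the loss is smooth. Gradient descent suits Euclidean smoothness, where its stationarity rate is optimal in high dimension \cite{Carmon}. Sign descent \cite{Bernstein} suits $\ell_\infty$-smoothness \cite{Balles}. A mismatch is expensive: under $\ell_\infty$-type smoothness, gradient descent loses a factor equal to the dimension \cite{Jiang,Tao1,Tao2}. Since the geometry of a training problem is seldom known, one would like a direction that performs well in both cases once the learning rate is tuned.

AlphaGrad, proposed by Sane \cite{Sane}, is a candidate. Its steepness $\alpha$ moves the update from the normalized gradient to the sign vector. For an $L$-smooth function on $\mathbb R^n$ with initial gap $\Delta$, the main result of that paper \cite[Theorem 2]{Sane} gives
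\begin{equation}\label{eq:old}
\min_{t\le T}\frac{\|g_t\|_2^2}{\|g_t\|_2+\epsilon}\le\frac{\Delta}{\eta T\tanh\alpha}+\frac{L\eta n}{2\tanh\alpha},
\end{equation}
where $g_t$ is the gradient, $\eta$ the learning rate and $\epsilon$ a stabilizer. Sane identifies the factor $n$, the surrogate on the left and the absence of noise as limitations. The bound is also nearly constant in $\alpha$ for $\alpha\ge2$. It therefore says nothing about the heuristic $\alpha\propto\sqrt n$ suggested in the same paper.

This paper makes three contributions.
\begin{enumerate}[noitemsep]
\item \textbf{The tight Euclidean rate.} A constant learning rate achieves
\[
\min_{t\le T}\|g_t\|_2^2\le 2\min\{n,1+\alpha/4\}\,\frac{L\Delta}{T}
\]
for every $\epsilon\ge0$. We determine the iteration complexity up to universal constants in all parameters, including $\epsilon$ (Theorem \ref{thm:main}).
\item \textbf{Optimality among optimizers.} We prove a trade-off between the $\ell_2$ and $\ell_\infty$ rates that applies to every stateless method and to the standard momentum and adaptive methods. As $\alpha$ varies, AlphaGrad traces the optimal curve with the optimal leading constant (Theorems \ref{thm:overhead} and \ref{thm:frontier}).
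\item \textbf{Noise.} We give matching upper and lower sample bounds for mini-batch AlphaGrad when the noise has a finite moment of some order in $(1,2]$ (Theorem \ref{thm:noise}).
\end{enumerate}
Section \ref{sec:form} defines the algorithm and the performance measure. Section \ref{sec:conv} contains the results and proofs, and Section \ref{sec:related} compares them with earlier work.

\section{The AlphaGrad Optimizer: Mathematical Formulation}\label{sec:form}

As in the convergence analysis of \cite{Sane}, the whole gradient is normalized at once and there is no momentum. We take $x_1=0$ without loss of generality. Each iteration has three steps.
\begin{enumerate}
\item \textbf{Gradient:} $g_t=\nabla f(x_t)$, with norm $N_t=\|g_t\|_2$.
\item \textbf{Direction:} $d_t=D_{\alpha,\epsilon}(g_t)$, where
\[
D_{\alpha,\epsilon}(g)=\tanh\Big(\frac{\alpha g}{\|g\|_2+\epsilon}\Big)\quad\text{entrywise},\qquad D_{\alpha,\epsilon}(0)=0.
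\]
\item \textbf{Update:} $x_{t+1}=x_t-\eta_td_t$.
\end{enumerate}
Here $\alpha>0$ and $\epsilon\ge0$. The stabilizer only lowers the steepness: if $\|g\|_2=N>0$, then
\begin{equation}\label{eq:eff}
D_{\alpha,\epsilon}(g)=D_{\alpha_N,0}(g),\qquad \alpha_N=\frac{\alpha N}{N+\epsilon}.
\end{equation}
We write $e_i$ for the coordinate vectors and $\one$ for the all-ones vector. The symbol $\asymp$ denotes equality up to universal constant factors.

\subsection{Objectives and Competing Optimizers}

Throughout, $p\in[2,\infty]$ and $1/p+1/q=1$.

\begin{assumption}[Smooth Non-Convex Objective in $\ell_p$]
The function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $f(0)-\inf f\le\Delta$, and
\begin{equation}\label{eq:descent}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|_p^2\qquad\text{for all }x,y.
\end{equation}
\end{assumption}

Call this class $\F_p(L,\Delta)$. The subclass $\F_p^{\Lip}(L,\Delta)$ consists of the functions with $\|\nabla f(x)-\nabla f(y)\|_q\le L\|x-y\|_p$, a condition that implies \eqref{eq:descent}. The setting of \cite{Sane} is $\F_2^{\Lip}$.

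An \emph{optimizer} is a fixed sequence of maps $d_t=A_t(g_1,\dots,g_t)$, used in the update $x_{t+1}=x_t-\eta_td_t$. It is \emph{stateless} if $d_t=D(g_t)$ for a single map $D$ with $D(g)\ne0$ whenever $g\ne0$. A \emph{learning-rate rule} chooses $\eta_t\ge0$ deterministically from $(x_s,f(x_s),g_s)_{s\le t}$. The rule may know $p,L,\Delta$ and $T$. The other hyperparameters belong to the optimizer and are fixed beforehand.

\begin{definition}[Steady Optimizer]
An optimizer is \emph{steady} if, for each $g\ne0$, the vectors $A_t(g,\dots,g)$ are nonzero, share one sign pattern, and converge after normalization to unit length. We write $D(g)$ for any positive multiple of the limit.
\end{definition}

This condition concerns only constant gradient sequences, and every stateless optimizer satisfies it. On a constant sequence, a zero-initialized momentum buffer is a positive multiple of $g$. A second-moment buffer equals $c_tg^2$ entrywise, where $c_t$ converges or tends to infinity. It follows that heavy ball, AdaGrad, RMSProp, Adam, Signum, Lion and Muon, all without weight decay, are steady. So are the momentum and tensor-wise variants of AlphaGrad.

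\subsection{\texorpdfstring{A Criterion for the Steepness Parameter $\alpha$}{A Criterion for the Steepness Parameter alpha}}

Steepest descent in $\ell_p$ guarantees $\min_{t\le T}\|g_t\|_q^2\le2L\Delta/T$. We measure other optimizers against it.

\begin{definition}[Overhead]
The \emph{overhead} $K_p$ of an optimizer is the infimum of the numbers $K$ with the following property. For all $L,\Delta>0$ and $T\ge1$, some learning-rate rule guarantees
\[
\min_{t\le T}\|g_t\|_q^2\le K\,\frac{2L\Delta}{T}\qquad\text{for all }f\in\F_p(L,\Delta).
\]
The overhead $K_p^{\Lip}\le K_p$ is defined in the same way with $\F_p^{\Lip}$.
\end{definition}

When the geometry is unknown, the natural goal is to minimize $\sup_pK_p$. We will compute $K_p$ through the \emph{misalignment}
\[
\kappa_p(D)=\sup_{g\ne0}\Big(\frac{\|g\|_q\,\|D(g)\|_p}{\ip{g}{D(g)}}\Big)^2\ge1,
\]
which is set to $\infty$ if some denominator is nonpositive. The answers involve three nondecreasing functions of the steepness:
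\[
\chi(\beta)=\frac{\beta}{\tanh\beta},\qquad m(\beta)=\min\{n,\chi(\beta)\},\qquad
\bar\kappa(\beta)=\min\Big\{n,\frac{(1+\chi(\beta))^2}{4\chi(\beta)}\Big\}.
\]
Since $\max\{1,\beta\}<\chi(\beta)\le1+\beta$, we have
\begin{equation}\label{eq:compare}
m(\beta)/4\le\bar\kappa(\beta)\le m(\beta),\qquad \bar\kappa(\beta)\le\min\{n,1+\beta/4\}.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

The proof of \eqref{eq:old} bounds the length of the update and its inner product with the gradient separately. The two extremes occur at different gradients, so we estimate the quantities together.

\subsection{Key Lemmas}

\begin{lemma}[Shape of the Non-Linearity]\label{lem:shape}
Let $\chi=\chi(\beta)$ and $\vartheta(z)=\tanh(\beta z)/\tanh\beta$. For $z\in[0,1]$,
\[
z\le\frac{\chi z}{1+(\chi-1)z}\le\vartheta(z)\le\min\{1,\chi z\}.
\]
In particular, $\vartheta(z)\ge\frac12\min\{1,\chi z\}$.
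\end{lemma}
\begin{proof}
Only the middle inequality needs an argument. We have $(y\coth y)''=2(y\coth y-1)/\sinh^2y\ge0$, so $z/\vartheta(z)$ is convex. It tends to $1/\chi$ at $0$ and equals $1$ at $1$. Hence $z/\vartheta(z)\le(1-z)/\chi+z$.
\end{proof}

\begin{lemma}[Misalignment of AlphaGrad]\label{lem:align}
Let $\kappa_p=\kappa_p(D_{\beta,0})$, $\chi=\chi(\beta)$ and $m=m(\beta)$. Then:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\kappa_2\le\bar\kappa(\beta)$. Moreover, $\kappa_2(D_{\alpha,\epsilon})\le\bar\kappa(\alpha)$ for every $\epsilon\ge0$.
\item $\sqrt{\kappa_\infty}\le1+\frac12\sqrt{n/(\chi-1)}$.
\item $W/48\le\sqrt{\kappa_p}\le4W$, where $W=\max\{m^{1/p},(n/m)^{1/2-1/p}\}$. The lower bound is witnessed by an explicit vector.
\end{enumerate}
\end{lemma}
\begin{proof}
By oddness we may assume that $g$ has nonnegative entries. Put $u=g/\|g\|_2$, $w_i=\vartheta(u_i)$ and $\psi=\ip uw$. The ratio to be bounded is $\|u\|_q\|w\|_p/\psi$. Lemma \ref{lem:shape} gives
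\begin{equation}\label{eq:basic}
\psi\ge1,\qquad\|w\|_\infty\le1,\qquad\|w\|_2^2\le\min\{n,\chi\psi\}\le m\psi.
\end{equation}

(a) The bound $\kappa_2\le n$ follows from \eqref{eq:basic}. The other bound is the Kantorovich inequality: summing $(w_i-u_i)(\chi u_i-w_i)\ge0$ gives
\[
(1+\chi)\psi\ge\|w\|_2^2+\chi\ge2\sqrt\chi\,\|w\|_2.
\]
The case $\epsilon>0$ follows from \eqref{eq:eff} and the monotonicity of $\bar\kappa$.

(b) Let $\gamma=\chi-1$, $Q=n/\gamma$ and $y=\|u\|_1-1=\sum_iu_i(1-u_i)$. By Lemma \ref{lem:shape},
\[
\psi-1=\sum_iu_i(w_i-u_i)\ge\sum_i\frac{\gamma u_i^2(1-u_i)}{1+\gamma u_i}.
\]
The Cauchy--Schwarz inequality now gives
\[
y^2\le(\psi-1)\sum_i(1-u_i)\Big(\frac1\gamma+u_i\Big)\le(\psi-1)(Q+y).
\]
Using $Q+y^2\ge2y\sqrt Q$, we conclude that
\begin{equation}\label{eq:l1}
\frac{\|u\|_1}{\psi}\le\frac{(1+y)(Q+y)}{Q+y+y^2}=1+\frac{yQ}{Q+y+y^2}\le1+\frac{\sqrt Q}2.
\end{equation}
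Together with $\|w\|_\infty\le1$, this proves (b).

(c) By \eqref{eq:basic}, $\|w\|_p\le(m\psi)^{1/p}$. Write $u=u'+u''$, where $u'$ keeps the entries that are at least $1/m$. Since $w_i\ge\frac12\min\{1,mu_i\}$, we have $\|u'\|_1\le2\psi$ and $\|u''\|_2^2\le2\psi/m$. H\"older's inequality gives
\[
\|u\|_q\le\|u'\|_1^{1-2/p}\|u'\|_2^{2/p}+n^{1/2-1/p}\|u''\|_2
\le(2\psi)^{1-2/p}+n^{1/2-1/p}\sqrt{2\psi/m}.
\]
Therefore
\[
\frac{\|u\|_q\|w\|_p}{\psi}\le2m^{1/p}\psi^{-1/p}+\sqrt2\,(n/m)^{1/2-1/p}\psi^{1/p-1/2}\le4W.
\]

For the lower bound, let $k=\lceil m\rceil\le\min\{n,2m\}$ and take
\[
g=e_1+\frac1k\sum_{i\le k}e_i+\frac{\one}{\sqrt{nm}},\qquad\text{so that }1\le\|g\|_2\le3.
\]
Put $P=\ip gw\ge\psi$. By \eqref{eq:basic}, $P\le2+\|w\|_2/\sqrt m\le2+\sqrt P$, so $P\le4$. For $i\le k$ we have $u_i\ge1/(6m)$ and hence $w_i\ge1/12$. Thus $\|w\|_p\ge m^{1/p}/12$. Finally, $\|g\|_q\ge\max\{1,n^{1/2-1/p}m^{-1/2}\}$, so $\|g\|_q\|w\|_p/P\ge W/48$.
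\end{proof}

The next lemma holds for an arbitrary map, with no continuity, symmetry or coordinate-wise structure.

\begin{lemma}[Misalignment Trade-off]\label{lem:product}
Every map $D$ satisfies
\[
\kappa_2(D)\,\kappa_\infty(D)\ge\frac n{16},\qquad\kappa_p(D)\le\max\{\kappa_2(D),\kappa_\infty(D)\}.
\]
\end{lemma}
\begin{proof}
We may assume that $\kappa_2$ and $\kappa_\infty$ are finite. For $\tau>0$ let $g=e_1+\tau\one$, $d=D(g)$ and $P=\ip gd>0$. Since $\|g\|_1\ge n\tau$ and $\|g\|_2\ge1$,
\[
P\le\|d\|_\infty+\tau\sqrt n\,\|d\|_2\le P\Big(\frac{\sqrt{\kappa_\infty}}{n\tau}+\tau\sqrt{n\kappa_2}\Big).
\]
Dividing by $P$ and minimizing over $\tau$ gives $1\le2(\kappa_2\kappa_\infty/n)^{1/4}$. For the second claim, multiply the inequalities $\|d\|_p\le\|d\|_2^{2/p}\|d\|_\infty^{1-2/p}$ and $\|g\|_q\le\|g\|_2^{2/p}\|g\|_1^{1-2/p}$, which hold for all $g$ and $d$.
\end{proof}

To turn one badly aligned gradient into a lower bound, we build a function that returns it at every iterate. Section \ref{sec:related} lists precedents for this device.

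\begin{lemma}[Resisting Objective]\label{lem:resist}
Fix an optimizer and $g\ne0$, and let $d_t=A_t(g,\dots,g)$. Suppose that a vector $a$ with $\|a\|_q=1$ and numbers $0<s_t\le\bar s$ satisfy
\[
\ip a{d_t}>0,\qquad\ip g{d_t}\le s_t\ip a{d_t}\qquad\text{for all }t.
\]
Let $L,M>0$, $\lambda\in(0,1)$ and $T\ge1$, and set
\[
\Delta_T=\frac12\Big(\frac1{(1-\lambda)L}+\frac1M\Big)\sum_{t<T}s_t^2+\frac{(\|g\|_q+2\bar s)^2}{2\lambda L}.
\]
For every learning-rate rule there is $f\in\F_p(L,\Delta_T)$ on which $g_1=\dots=g_T=g$. If $M=(1-\lambda)L$, then $f\in\F_p^{\Lip}(L,\Delta_T)$.
\end{lemma}
\begin{proof}
Let $L'=(1-\lambda)L$ and $1/\mu=1/L'+1/M$.

\emph{Step 1: limiting the progress of each step.} We construct
\[
F(x)=\ip gx+\rho(-\ip ax)
\]
while running the method, answering $(F(x_t),g)$ at $x_t$. Put $r_t=-\ip a{x_t}$, so $r_1=0$, and let $\rho=0$ on $(-\infty,0]$.

Suppose $\rho$ is defined up to $r_t$. Then $F(x_t)$ is known and the rule determines $\eta_t$. Let $h_t=r_{t+1}-r_t=\eta_t\ip a{d_t}\ge0$. If $h_t=0$, then $x_{t+1}=x_t$ and there is nothing to define. Otherwise let $\rho'$ on $[r_t,r_{t+1}]$ be the piecewise linear tent that vanishes at both ends and has height
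\[
H_t=\min\{\mu h_t,2s_t\}\qquad\text{at the point }r_t+\mu h_t/L'.
\]
Its two sides have widths $\mu h_t/L'$ and $\mu h_t/M$, so its slopes lie in $[-M,L']$. Its area is $H_th_t/2$. Hence
\[
F(x_t)-F(x_{t+1})=\eta_t\ip g{d_t}-\frac{H_th_t}2\le h_t\Big(s_t-\frac{H_t}2\Big)\le\frac{s_t^2}{2\mu}.
\]
Beyond $r_T$, set $\rho'=0$.

We now have $\nabla F(x)=g-\rho'(-\ip ax)\,a$. So for $t\le T$,
\[
\nabla F(x_t)=g,\qquad F(x_t)\ge-Z,\qquad\text{where }Z=\frac1{2\mu}\sum_{t<T}s_t^2.
\]
Moreover $F$ satisfies \eqref{eq:descent} with constant $L'$, its gradient is $\max\{L',M\}$-Lipschitz, and $\|\nabla F\|_q\le G:=\|g\|_q+2\bar s$.

\emph{Step 2: bounding the function below.} Let $b=\lambda L/G^2$. Define $\Psi$ by $\Psi(z)=z$ for $z\ge-Z$ and $\Psi'(z)=\max\{0,1+b(z+Z)\}$ for $z\le-Z$. Then $0\le\Psi'\le1$, the derivative $\Psi'$ is $b$-Lipschitz, and $\inf\Psi=-Z-1/(2b)$.

Set $f=\Psi\circ F$. Its values and gradients at $x_1,\dots,x_T$ are those of $F$, so it reproduces the run. Its initial gap is at most $Z+1/(2b)=\Delta_T$. Also,
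\begin{align*}
f(y)-f(x)&\le\Psi'(F(x))\,(F(y)-F(x))+\tfrac b2(F(y)-F(x))^2\\
&\le\ip{\nabla f(x)}{y-x}+\tfrac12(L'+bG^2)\|y-x\|_p^2,
\end{align*}
and $L'+bG^2=L$. Finally, $\nabla f=\Psi'(F)\nabla F$ is Lipschitz with constant $\max\{L',M\}+bG^2$, which equals $L$ when $M=L'$.
\end{proof}

\subsection{Convergence in the Euclidean Setting}

Besides constant rates, we use the rule that minimizes the right side of \eqref{eq:descent}:
\begin{equation}\label{eq:rule}
\eta_t=\frac{\ip{g_t}{d_t}}{L\|d_t\|_p^2}\qquad(\eta_t=0\text{ if }g_t=0).
\end{equation}
It requires neither memory nor a horizon. For a stateless optimizer with $\kappa_p(D)<\infty$, each step lowers $f$ by at least $\ip{g_t}{d_t}^2/(2L\|d_t\|_p^2)\ge\|g_t\|_q^2/(2L\kappa_p(D))$. Therefore
\begin{equation}\label{eq:sum}
\sum_{t\ge1}\|g_t\|_q^2\le2\kappa_p(D)L\Delta.
\end{equation}

\begin{theorem}[Tight Convergence to Stationarity]\label{thm:main}
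Let $\alpha>0$, $\epsilon\ge0$ and $\delta>0$, and put $\beta=\alpha\delta/(\delta+\epsilon)$. On every $f\in\F_2(L,\Delta)$, AlphaGrad satisfies (a)--(c).
\begin{enumerate}[label=(\alph*)]
\item For every constant rate $\eta>0$ (reading $0/0$ as $0$),
\[
\min_{t\le T}\frac{N_t^2}{N_t+\epsilon}\le\frac{\Delta}{\eta T\tanh\alpha}+\frac{L\eta}2\min\{\alpha,n\tanh\alpha\}.
\]
\item Take $\eta=2\delta/(L(\beta+\tanh\beta))$ if $\bar\kappa(\beta)<n$, and $\eta=\delta/(Ln\tanh\beta)$ otherwise. Then $\min_{t\le T}N_t\le\delta$ whenever $T\ge2\bar\kappa(\beta)L\Delta/\delta^2$. In particular, for each $T$ some constant rate gives
\[
\min_{t\le T}N_t^2\le2\min\{n,1+\alpha/4\}\,\frac{L\Delta}T.
\]
\item With the rule \eqref{eq:rule}, $\sum_{t\ge1}N_t^2\le2\bar\kappa(\alpha)L\Delta$. Thus $g_t\to0$.
\end{enumerate}
These bounds are tight in the following sense.
\begin{enumerate}[label=(\alph*),start=4]
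\item Suppose $\delta^2\le L\Delta/72$ and $T\le192^{-2}m(\beta)L\Delta/\delta^2$. For every learning-rate rule there is $f\in\F_2^{\Lip}(L,\Delta)$ on which $N_t=2\delta$ for all $t\le T$.
\end{enumerate}
Hence, for $\delta^2\le L\Delta/72$, the worst-case number of iterations needed by the best rule is
\[
\Theta\Big(\min\Big\{n,\;1+\frac{\alpha\delta}{\delta+\epsilon}\Big\}\frac{L\Delta}{\delta^2}\Big).
\]
\end{theorem}
\begin{proof}
Consider a step with gradient $g$ of norm $N>0$, and let $u=g/N$ and $d=D_{\alpha,\epsilon}(g)$. Put $b_1(N)=\tanh\alpha_N$ and $b_2(N)=\alpha_N$. By Lemma \ref{lem:shape}, $d_i=c_iu_i$ with $c_i\in[b_1,b_2]$, and
\begin{equation}\label{eq:b1}
\ip gd\ge b_1N,\qquad\|d\|_2^2\le nb_1^2.
\end{equation}
Both $b_j(N)$ are nondecreasing in $N$. Both $b_j(N)/N$ are nonincreasing, because $\alpha_N/N=\alpha/(N+\epsilon)$ and $\tanh z/z$ is decreasing.

(a) Let $\Lambda=\min\{\alpha,n\tanh\alpha\}$. From $c_i\le\alpha$ and \eqref{eq:b1} we get $\|d\|_2^2\le\Lambda\ip gd/N$. Let $N_*=\min_{t\le T}N_t$. If $N_*\le L\eta\Lambda/2$, the claim is immediate. Otherwise \eqref{eq:descent} shows that each of the $T$ steps lowers $f$ by at least
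\[
\eta\frac{\ip gd}N\Big(N-\frac{L\eta\Lambda}2\Big)\ge\eta\,b_1(N_*)\Big(N_*-\frac{L\eta\Lambda}2\Big).
\]
By concavity, $b_1(N_*)\ge\frac{N_*}{N_*+\epsilon}\tanh\alpha$. The total decrease is at most $\Delta$, and rearranging gives (a).

(b) It suffices to show that a step with $N>\delta$ lowers $f$ by more than $\delta^2/(2L\bar\kappa(\beta))$. By \eqref{eq:descent} and concavity in each $c_i$, the decrease is at least
\[
\sum_iu_i^2\,\eta c_i\Big(N-\frac{L\eta c_i}2\Big)\ge\min_{j=1,2}\;\eta\,b_j(N)\,N\Big(1-\frac{L\eta\,b_j(N)}{2N}\Big).
\]
For the first choice of $\eta$, both terms in the minimum take the value
\[
\frac{2\delta^2\beta\tanh\beta}{L(\beta+\tanh\beta)^2}=\frac{\delta^2}{2L\bar\kappa(\beta)}
\]
at $N=\delta$. By the monotonicity noted above, they are strictly larger for $N>\delta$.

For the second choice, \eqref{eq:b1} bounds the decrease below by $\eta b_1N(1-L\eta nb_1/(2N))$. This equals $\delta^2/(2Ln)$ at $N=\delta$ and is strictly larger for $N>\delta$. The last assertion follows from \eqref{eq:compare} on taking $\delta^2=2\bar\kappa(\alpha)L\Delta/T$.

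(c) Combine \eqref{eq:sum} with Lemma \ref{lem:align}(a).

(d) On the sphere $\|g\|_2=2\delta$, AlphaGrad agrees with the scale-invariant map $D_{\alpha_{2\delta},0}$, and $\alpha_{2\delta}\ge\beta$. Lemma \ref{lem:align}(c) with $p=2$ therefore gives a vector $g$ on this sphere with
\[
s:=\frac{\ip gd}{\|d\|_2}\le\frac{96\,\delta}{\sqrt{m(\beta)}}.
\]
Also $0<s\le2\delta$. Apply Lemma \ref{lem:resist} with $a=d/\|d\|_2$, $s_t=\bar s=s$, $\lambda=1/2$ and $M=L/2$. The hypotheses on $\delta$ and $T$ give $\Delta_T\le2Ts^2/L+36\delta^2/L\le\Delta$.
\end{proof}

\textit{Remark on Bound Strength:} Part (a) improves \eqref{eq:old} for every choice of the parameters. At $\alpha=\sqrt n$, part (b) lowers the dimension factor in the iteration count from $n$ to about $\sqrt n/4$. Sane's theorem also bounds the time average of the surrogate at a constant rate. Our averaged statement is (c), which controls the true squared norm but uses the rule \eqref{eq:rule}.

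\subsection{Convergence Across Geometries}

We first show that misalignment determines the overhead.

\begin{theorem}[Overhead Equals Misalignment]\label{thm:overhead}
Every steady optimizer has $K_p\ge\kappa_p(D)$ and $K_p^{\Lip}\ge\kappa_p(D)/2$. Every stateless optimizer has $K_p=\kappa_p(D)$.
\end{theorem}
\begin{proof}
The upper bound for stateless optimizers is \eqref{eq:sum}.

For the lower bounds, fix $g\ne0$ and let $d_t=A_t(g,\dots,g)$. Choose $a$ with $\|a\|_q=1$ and $\ip a{D(g)}=\|D(g)\|_p$, such that each nonzero $a_i$ has the sign of $D(g)_i$. Wherever $D(g)_i\ne0$, the common sign of the entries $d_{t,i}$ is that of $D(g)_i$. Hence $\ip a{d_t}>0$ for all $t$, and
\[
\frac{\ip g{d_t}}{\ip a{d_t}}\longrightarrow s:=\frac{\ip g{D(g)}}{\|D(g)\|_p}.
\]
Take any $s'>\max\{s,0\}$ and put $s_t=\max\{s',\ip g{d_t}/\ip a{d_t}\}$. This sequence is bounded and eventually equals $s'$.

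Suppose $K$ has the property in the definition of the overhead. The number $\Delta_T$ in Lemma \ref{lem:resist} does not depend on the rule. We may therefore apply that lemma to the rule provided for $(L,\Delta_T,T)$, which gives $\|g\|_q^2\le2KL\Delta_T/T$. Letting $T\to\infty$ yields
\[
\|g\|_q^2\le K\,s'^2\Big(\frac1{1-\lambda}+\frac LM\Big).
\]
For $\F_p$, let $M\to\infty$ and $\lambda\to0$, so that the bracket tends to $1$. For $\F_p^{\Lip}$, take $M=(1-\lambda)L$ and let $\lambda\to0$, so that it tends to $2$. Now let $s'\downarrow\max\{s,0\}$. If $s\le0$, no finite $K$ is possible. Otherwise, taking the supremum over $g$ finishes the proof.
\end{proof}

\begin{theorem}[AlphaGrad Attains the Optimal Trade-off]\label{thm:frontier}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every steady optimizer on $\mathbb R^n$ satisfies
\[
K_2K_\infty\ge\frac n{16},\qquad K_2^{\Lip}K_\infty^{\Lip}\ge\frac n{64}.
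\]
\item Let $\epsilon=0$ and $m=m(\alpha)$. Uniformly in $n$, $\alpha$ and $p\in[2,\infty]$, AlphaGrad has
\[
K_p\asymp K_p^{\Lip}\asymp\max\big\{m^{2/p},(n/m)^{1-2/p}\big\}.
\]
If $\alpha\to\infty$ and $n/\alpha\to\infty$, then
\[
\boxed{K_2=(1+o(1))\frac\alpha4,\qquad K_\infty=(1+o(1))\frac n{4\alpha}.}
\]
\item As $n\to\infty$, the infimum of $\sup_{2\le p\le\infty}K_p$ over all steady optimizers is $(1+o(1))\sqrt n/4$. AlphaGrad with $\epsilon=0$ attains this asymptotic value if and only if $\alpha/\sqrt n\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Combine Theorem \ref{thm:overhead} with Lemma \ref{lem:product}.

(b) The order of magnitude follows from Theorem \ref{thm:overhead} and Lemma \ref{lem:align}(c). In the stated limit, Lemma \ref{lem:align}(a,b) gives $K_2\le(1+o(1))\alpha/4$ and $K_\infty\le(1+o(1))n/(4\alpha)$. Since $K_2K_\infty\ge n/16$, each of these upper bounds implies the matching lower bound for the other overhead.

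(c) By (a), every steady optimizer has $\max\{K_2,K_\infty\}\ge\sqrt n/4$. For AlphaGrad, Theorem \ref{thm:overhead} and Lemma \ref{lem:product} give $\sup_pK_p=\max\{K_2,K_\infty\}$. By (b), this is $(1+o(1))\sqrt n/4$ when $\alpha/\sqrt n\to1$.

Conversely, suppose AlphaGrad attains this value. The estimates $K_2\asymp m$ and $K_\infty\asymp n/m$ force $m\asymp\sqrt n$, so $\alpha$ has order $\sqrt n$. The boxed formulas then apply and give $\max\{\alpha,n/\alpha\}\le(1+o(1))\sqrt n$. Thus $\alpha/\sqrt n\to1$.
\end{proof}

\textit{Remark on Constant Rates:} Both boxed values are achieved by constant learning rates. For $p=2$ this is Theorem \ref{thm:main}(b). For $p=\infty$, let $R$ be the right side of \eqref{eq:l1}. Then $\ip gd\ge\|g\|_1\tanh(\alpha)/R$ and $\|d\|_\infty\le\tanh\alpha$. With $\eta=\delta/(LR\tanh\alpha)$, each step with $\|g\|_1>\delta$ therefore lowers $f$ by more than $\delta^2/(2LR^2)$.

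\textit{Remark on the Stabilizer:} If $\epsilon>0$ and $\|g\|_1\ge\delta$, the effective steepness in \eqref{eq:eff} is at least $\alpha\delta/(\delta+\epsilon\sqrt n)$. With the rule \eqref{eq:rule}, the $\ell_\infty$ guarantee is thus unchanged to leading order for targets $\delta\gg\epsilon\sqrt n$. As $g\to0$, however, the direction approaches that of gradient descent. This is why the theorem, which covers all accuracies at once, takes $\epsilon=0$.

\subsection{Convergence in the Stochastic Setting}

\begin{assumption}[Heavy-Tailed Noise]\label{asm:noise}
At any point $x$, an oracle returns independent samples $\nabla f(x)+\xi$ with $\E\xi=0$ and $\E\|\xi\|_2^\nu\le\sigma^\nu$, where $\nu\in(1,2]$.
\end{assumption}

Mini-batch AlphaGrad uses $d_t=D_{\alpha,\epsilon}(\hat g_t)$, where $\hat g_t$ is the mean of $B$ fresh samples. A \emph{schedule} fixes in advance a nonincreasing sequence, either of rates $\eta_t$ or of step lengths $\ell_t=\eta_t\|d_t\|_2$. No step is taken when $d_t=0$. As before, $N_t$ is the norm of the true gradient.

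\begin{theorem}[Tight Sample Complexity]\label{thm:noise}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $f\in\F_2(L,\Delta)$ and let Assumption \ref{asm:noise} hold. The step length $\ell=\sqrt{2\Delta/(LT)}$ gives
\[
\frac1T\sum_{t\le T}\E N_t\le\sqrt{\bar\kappa(\alpha)}\,\Big(\sqrt{\frac{2L\Delta}T}+\frac{2\sigma}{B^{(\nu-1)/\nu}}\Big).
\]
\item Let $n\ge2$, $\alpha\ge1$, $\epsilon\le\delta$, $\delta^2\le L\Delta/72$ and $m=m(\alpha)$. Require $\min_{t\le T}N_t\le\delta$ with probability at least $3/4$, for every $f\in\F_2^{\Lip}(L,\Delta)$ and every oracle satisfying Assumption \ref{asm:noise}. The least number of samples $BT$ for which some schedule achieves this is
\[
\Theta\Big(\frac{mL\Delta}{\delta^2}\Big[1+\Big(\frac{\sqrt m\,\sigma}\delta\Big)^{\nu/(\nu-1)}\Big]\Big),
\]
with constants depending only on $\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Condition on $x_t$. Symmetrization with independent random signs $\varsigma_j$ gives
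\[
\E\Big\|\sum_{j\le B}\xi_j\Big\|_2\le2\E\Big\|\sum_j\varsigma_j\xi_j\Big\|_2\le2\E\Big(\sum_j\|\xi_j\|_2^2\Big)^{1/2}\le2\E\Big(\sum_j\|\xi_j\|_2^\nu\Big)^{1/\nu}\le2\sigma B^{1/\nu}.
\]
Let $v_t=d_t/\|d_t\|_2$, with $v_t=0$ if $d_t=0$. By Lemma \ref{lem:align}(a),
\[
\ip{g_t}{v_t}\ge\frac{\|\hat g_t\|_2}{\sqrt{\bar\kappa(\alpha)}}-\|\hat g_t-g_t\|_2.
\]
Jensen's inequality gives $\E\|\hat g_t\|_2\ge\E N_t$. So by \eqref{eq:descent},
\[
\E[f(x_t)-f(x_{t+1})]\ge\ell\Big(\frac{\E N_t}{\sqrt{\bar\kappa(\alpha)}}-\frac{2\sigma}{B^{(\nu-1)/\nu}}\Big)-\frac{L\ell^2}2.
\]
Summing over $t$ proves (a).

(b) For the upper bound, choose $T$ and $B$ so that the right side of (a) is at most $\delta/4$, and apply Markov's inequality.

For the lower bound, first use the noiseless oracle. Since $m(\alpha_\delta)\ge m(\alpha/2)\ge m/2$, Theorem \ref{thm:main}(d) forces $T=\Omega(mL\Delta/\delta^2)$. Next let $k=\min\{\lfloor\alpha\rfloor,n-1\}\ge1$, so that $m\le k+2\le3k$. It remains to show that if
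\begin{equation}\label{eq:smallB}
B\le\frac1{62}\Big(\frac{\sqrt k\,\sigma}{14\,\delta}\Big)^{\nu/(\nu-1)},
\end{equation}
then every schedule fails with probability at least $1/2$, however large $T$ is.

\emph{The instance.} Put $v=(e_2+\dots+e_{k+1})/k$ and $\bar g=\delta(e_1+6v)$. Let $f(x)=\Psi(\ip{\bar g}x)$, where $\Psi$ is the function in the proof of Lemma \ref{lem:resist} with $Z=0$ and $b=L/\|\bar g\|_2^2$. The gradient of $f$ is $L$-Lipschitz and equals $\bar g$ on the half-space $\mathcal H=\{x:\ip{\bar g}x\ge0\}$. The initial gap is $\|\bar g\|_2^2/(2L)\le37\delta^2/(2L)\le\Delta$.

Let $\theta=1/(62B)$ and $\xi=7\delta(\zeta/\theta-1)v$, where $\zeta$ is Bernoulli with mean $\theta$. Then $\E\xi=0$, and by \eqref{eq:smallB},
\[
\E\|\xi\|_2^\nu\le2\theta^{1-\nu}(7\delta/\sqrt k)^\nu\le\sigma^\nu.
\]

\emph{One step.} Let $J_t$ count the samples with $\zeta=1$ in batch $t$, and let $I_t$ be the indicator of $J_t\ge1$. The $I_t$ are i.i.d.\ with mean at most $1/62$.

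If $x_t\in\mathcal H$, then $\hat g_t=\delta(e_1+yv)$ with $y=434J_t-1$. Thus $|y|\ge1$ and $\|\hat g_t\|_2+\epsilon\le(1+\sqrt2)\delta|y|$. Since $\alpha\ge k$, entries $2,\dots,k+1$ of $d_t$ have the sign of $y$ and magnitude at least $\tanh(\sqrt2-1)>1/3$. Consequently
\[
\frac{\sqrt k}3\le\|d_t\|_2\le\sqrt{2k},\qquad
\ip{\bar g}{d_t}\le\begin{cases}-\delta&\text{if }I_t=0,\\ 7\delta&\text{if }I_t=1.\end{cases}
\]
Set $\omega_t=\delta\eta_t$ for a schedule of rates, and $\omega_t=\delta\ell_t/\sqrt{2k}$ for a schedule of lengths. Because $21\sqrt2<30$, in both cases
\begin{equation}\label{eq:drift}
\ip{\bar g}{x_{t+1}-x_t}\ge\omega_t(1-31I_t).
\end{equation}

\emph{The whole run.} The running means of the $I_t$ form a nonnegative reversed martingale. By Doob's maximal inequality, they all stay at most $1/31$ with probability at least $1-31/62=1/2$. On that event, every partial sum of $1-31I_t$ is nonnegative. Since $\omega_t$ is nonnegative and nonincreasing, summation by parts shows the same for $\omega_t(1-31I_t)$. Induction with \eqref{eq:drift} now gives $x_t\in\mathcal H$ for all $t$. Hence $N_t=\|\bar g\|_2>\delta$ for all $t$.
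\end{proof}

\subsection{Discussion of Convergence Results}

Sane obtained the guideline $\alpha\approx k\sqrt n$ by modeling the normalized gradient as uniform on the sphere. Theorem \ref{thm:frontier}(c) reaches the same scaling without a distributional assumption, and it selects $k=1$. The bounds are close at moderate sizes. For $n=10^6$, $\alpha=10^3$ and $\epsilon=0$, AlphaGrad has $K_p<283$ for every $p$. No steady optimizer has $\sup_pK_p<250$, and for gradient descent this supremum exceeds $250{,}000$.

The advantage lies in serving several geometries with one direction. If the geometry is known, steepest descent in that norm is preferable. The constants $1/4$ and $1/16$ are sharp for $\F_p$. For $\F_p^{\Lip}$ we determine each stateless overhead only within a factor of two.

Some condition like steadiness is necessary. An optimizer that alternates forever between $g_t$ and $\operatorname{sign}(g_t)$ has both overheads bounded by a constant, because the rule can assign rate zero to the unsuitable steps. Our lower bounds also exclude randomized learning rates and line searches that query extra points.

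Global normalization matters as well. Suppose two tensors of size $n/2$ are normalized separately, with $\alpha=\sqrt{n/2}$ and $\epsilon=0$. The gradients $(e_1,\tau\one)$ with $\tau\downarrow0$ give $K_2\ge(n/2)\tanh^2(1)>n/4$. For that variant, a factor of order $n$ is unavoidable.

\section{Related Work and Theoretical Motivation}\label{sec:related}

\subsection{Comparison with Existing Analyses}

\paragraph{AlphaGrad \cite{Sane}:} The algorithm, the bound \eqref{eq:old}, the inequality $\vartheta(z)\ge z$ and the square-root heuristic are due to Sane. We know of no later analysis of this algorithm.

\textit{Difference:} We obtain tight rates for the gradient norm itself, in every $\ell_p$ geometry with $p\ge2$ and, for $p=2$, under noise.

\paragraph{Smooth sign methods \cite{Softsign}:} Feoktistov et al.\ analyze $\tanh(\tau m_t)$ for an unnormalized momentum $m_t$. Under Euclidean smoothness and bounded variance, they bound the time average of $\tau^{-2}\sum_i\ln\cosh(\tau\,\partial_if)$ with no dimension factor.

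\textit{Difference:} That measure changes with the temperature. We keep the stationarity measure fixed and determine what the steepness costs. At fixed temperature and without weight decay their method is steady, so Theorem \ref{thm:frontier}(a) applies to it.

\paragraph{Separations between optimizers \cite{Balles,Jiang,Tao1,Tao2}:} Balles et al.\ relate sign descent to $\ell_\infty$-smoothness, and Jiang et al.\ separate AdaGrad from SGD by a dimension factor. The closest lower bounds are those of Tao et al. They show that constant-step SGD needs $\Omega(nL\Delta/\delta^2)$ iterations under $\ell_\infty$-smoothness, prove tight rates for signSGD, and extend the comparison to momentum and matrices.

\textit{Difference:} These works compare particular algorithms within one geometry. Theorem \ref{thm:frontier} covers all steady optimizers and all deterministic learning-rate rules, and it identifies the whole trade-off curve. The noiseless separation of gradient descent from sign descent is one endpoint of that curve.

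\paragraph{Normalized SGD \cite{Cutkosky,Hubler}:} H\"ubler et al.\ give upper and lower bounds for mini-batch normalized SGD under heavy-tailed noise. Our proof of Theorem \ref{thm:noise}(a) follows the normalized-step argument of these papers.

\textit{Difference:} Theorem \ref{thm:noise} determines the additional cost of the non-linearity. For $\nu=2$, this is a factor $m(\alpha)^2$ in the noise term.

\paragraph{Proof techniques:} The estimate \eqref{eq:sum} is a form of Zoutendijk's classical angle argument \cite{Nocedal}. Hard functions fitted to a method's trajectory, often with a repeated gradient, appear in \cite{Cartis,Drori,Chewi,Hubler,Tao1}. Separate upper and lower curvature bounds are used in \cite{Rotaru}. Skewed noise that drives sign updates uphill appears in \cite{Karimireddy}. Lemma \ref{lem:resist} and Theorem \ref{thm:noise}(b) adapt these ideas. To our knowledge, the product bound of Lemma \ref{lem:product} and its attainment by AlphaGrad are new.

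\subsection{Optimizer Comparison Summary}

Table \ref{tab:summary} collects consequences of Theorems \ref{thm:overhead} and \ref{thm:frontier}. Each lower bound for another method comes from a test gradient.
\begin{itemize}[noitemsep]
\item For gradient descent, take $g=\sqrt n\,e_1+\one$.
\item For sign descent, Adam and Lion, take $g=\tau^2e_1+\tau\one$ with $\tau\to\infty$.
\item For $\ell_4$ steepest descent, with direction $\operatorname{sign}(g)|g|^{1/3}$, take $g=(1,\tau,\dots,\tau)$. Choose $(n-1)\tau^{4/3}=1/3$ for $K_2$ and $(n-1)\tau^{4/3}=3$ for $K_\infty$. Both choices give at least $\frac{3\sqrt3}{16}\sqrt{n-1}$.
\end{itemize}
The last method belongs to the power-gradient family, another interpolation between the gradient and its sign (see, e.g., \cite{Pepa}). Its leading constant is strictly worse than that of AlphaGrad.

\begin{table}[ht]
\centering
\caption{Overheads relative to steepest descent in the matching norm. A dash marks an entry not addressed here.}\label{tab:summary}
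\begin{tabular}{@{}lccc@{}}
\toprule
Optimizer & Stateless & $K_2$ & $K_\infty$\\
\midrule
Gradient descent & Yes & $1$ & $\ge n/4$\\
Sign descent & Yes & $n$ & $1$\\
Adam, Lion & No & $\ge n$ & --\\
$\ell_4$ steepest descent & Yes & $\ge0.32\sqrt{n-1}$ & $\ge0.32\sqrt{n-1}$\\
AlphaGrad, $\epsilon=0$, $1\ll\alpha\ll n$ & Yes & $\sim\alpha/4$ & $\sim n/(4\alpha)$\\
AlphaGrad, $\epsilon=0$, $\alpha=\sqrt n$ & Yes & $\sim0.25\sqrt n$ & $\sim0.25\sqrt n$\\
\midrule
Any steady optimizer & Either & \multicolumn{2}{c}{$K_2K_\infty\ge n/16$}\\
\bottomrule
\end{tabular}
\end{table}

\section{Final Remarks}

The steepness of AlphaGrad trades Euclidean performance against $\ell_\infty$ performance, and no steady optimizer makes this trade on asymptotically better terms. In particular, the buffers kept by the standard momentum and adaptive methods cannot improve on it in the worst case. Three questions remain open here: the exact constants for Lipschitz gradients, whether randomized learning rates can improve the trade-off, and what form the trade-off takes under noise. Our results are worst-case statements, and we have not tested them in training experiments.

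\end{document}
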